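# Exact minimax risk of variance estimation in compound decision theory under boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal means model with means bounded by $M$, the minimax squared error for the noise variance is known to have order $(\log\log n/\log n)^2$. This article determines the risk itself. It is asymptotic to $\frac{M^4}{16}(\log\log n/\log n)^2$, and an explicit expansion involving the Lambert function and the first zero of the Airy function is accurate to relative error $O(\log\log n/\log n)$. The minimax rate is also obtained for every sample size and signal-to-noise ratio. Lindsay's moment estimator attains the exact constant after a deterministic shift. Without the shift it needs no knowledge of $M$ and loses a factor of $4$, which is shown to be the exact price of adaptation. The upper bounds rest on an extremal polynomial which certifies that Gaussian quadrature is least favorable.

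## 1 Introduction

In the normal means model of compound decision theory [14], the observations are

$$X_i \overset{ind}{\sim} N(\mu_i,\sigma^2),\qquad 1\le i\le n, \tag{1}$$

with both $\mu\in\mathbb R^n$ and $\sigma>0$ unknown. Variation among the means can imitate noise, so $\sigma^2$ can be estimated only if the means are restricted. For $M,L>0$, let

$$\Theta(M,L)=\{(\mu,\sigma):\|\mu\|_\infty\le M,\ 0<\sigma\le L\}.$$

The worst-case root mean squared error of an estimator and the minimax risk are

$$\mathcal R(\hat\sigma^2;M,L)=\sup_{(\mu,\sigma)\in\Theta(M,L)}\big(E_{\mu,\sigma}|\hat\sigma^2-\sigma^2|^2\big)^{1/2},\qquad R_n(M,L)=\inf_{\hat\sigma^2}\mathcal R(\hat\sigma^2;M,L)^2 .$$

Kotekal [6] proved that $R_n(M,L)\asymp(\log\log n/\log n)^2$ when $M$ and $L$ are constants. At so slow a rate, constant factors matter greatly: squaring the sample size reduces the rate by a factor of only about four. The aim of this article is to evaluate $R_n(M,L)$, including its constant and its dependence on $M$ and $L$.

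All results also hold in the empirical Bayes model, where the $\mu_i$ are drawn independently from an unknown prior on $[-M,M]$. The upper bounds transfer by conditioning on the means, and the lower bounds use i.i.d. priors. Notation is collected in Appendix D.

### 1.1 Related work

The problem is a case of semiparametric deconvolution. Matias [8] obtained squared error $O(1/\log n)$ for compactly supported priors. Butucea and Matias [2] found minimax rates when the Fourier transform of the prior is bounded from below, a condition which bounded support does not imply.

The closest work is that of Kotekal [6]. The estimator there uses cumulants to find the smallest variance compatible with a bound on one high moment of the means. The lower bound compares a Gaussian with a mixture built from its quadrature rule. The two bounds agree up to an unspecified constant.

The same rate has since been obtained by other methods. Kim and Sen [5] show that a version of Donoho's neighborhood procedure [4], which does not use the size of the support, has error $O(\log\log n/\log n)$ with high probability for compactly supported priors. Nguyen, Le, Bariletto and Ho [12] obtain this order for the minimax expected error. They show that the lower bound persists for countably discrete priors and that an isolated atom permits faster rates. These results also leave the constant undetermined.

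For mixtures with $k$ components, Lindsay [7] proposed estimating $\sigma^2$ by the first root of a Hankel determinant. Wu and Yang [16] proved that this estimator has the optimal squared error $n^{-1/k}$ for fixed $k$, and separation-dependent rates for finite mixtures appear in [11]. These analyses require an atomic prior. Whether Lindsay's estimator is rate-optimal for general bounded priors was posed as an open problem in [6, Appendix A].

### 1.2 Main contribution

For $n\ge2$, put $\rho=M^2/L^2$ and define $\ell,\kappa,r_n>0$ by

$$\ell e^{\ell}=\frac{4\log n}{\rho},\qquad \kappa=\frac{\log n}{2\ell},\qquad r_n=\frac{M^2\ell}{4\log n}=L^2e^{-\ell}. \tag{2}$$

Thus $\ell$ is a value of the Lambert function. Let $a=2.338\ldots$, where $-a$ is the first zero of the Airy function $\mathrm{Ai}$. Let $\zeta_k$ be the square of the largest zero of the Hermite polynomial $He_{k+1}$, so that $\zeta_1=1$, $\zeta_2=3$ and $\zeta_3=3+\sqrt6$.

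**Theorem 1.**

*(i) For fixed $M,L>0$, as $n\to\infty$,*

$$R_n(M,L)=r_n^2\left(1+\frac{2a\,\ell}{1+\ell}\,\kappa^{-2/3}+O(\kappa^{-1})\right). \tag{3}$$

*In particular,*

$$R_n(M,L)\sim\frac{M^4}{16}\left(\frac{\log\log n}{\log n}\right)^2. \tag{4}$$

*(ii) For all $n\ge2$ and $M,L>0$, with universal implied constants,*

$$R_n(M,L)\asymp r_n^2+\frac{L^4}{n}.$$

*(iii) Let $M$ and $L$ depend on $n$. If $\rho\ge n^{-o(1)}$ and $\rho=o(\log n)$, then $R_n(M,L)\sim r_n^2$. If $n^{-1/(2k)}\ll\rho\ll n^{-1/(2k+2)}$ for a fixed integer $k\ge1$, then*

$$R_n(M,L)\sim\frac{M^4}{4\zeta_k^2}.$$

The theorem is deduced in Appendix C from the finite-sample bounds of Sections 2 and 3.

**Remark 1.** For fixed $M$ and $L$,

$$\ell=\log\log n-\log\log\log n+\log(4L^2/M^2)+o(1).$$

Hence (4) is approached very slowly, and $L$ first matters at relative order $1/\log\log n$. Formula (3) captures all of these iterated-logarithm corrections and the next term beyond them.

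**Remark 2.** By (ii), $R_n/L^4\to0$ exactly when $M=o(L\sqrt{\log n})$, and the rate is parametric exactly when $M=O(Ln^{-1/4})$. By (iii), the limit of $R_n/M^4$ descends through the values $1/4,\ 1/36,\ldots$ as $M/L$ passes $n^{-1/4},\ n^{-1/8},\ldots$. Outside the ranges in (iii), in particular at these thresholds and for $\rho\gtrsim\log n$, only the order of the risk is established here.

**Remark 3.** The constant $1/16$ has a short explanation. The sample reveals about $2k$ moments, where $2k\sim\log n/\log\log n$. Section 2.2 shows that $2k$ moments confine $\sigma^2$ to an interval whose worst-case length is exactly $M^2/\zeta_k\sim M^2/(4k)$. The midpoint of this interval has squared error at most about $M^4/(64k^2)$.

## 2 Hermite-based estimators

### 2.1 A brief review of Hermite polynomials

Let $Z\sim N(0,1)$. For a polynomial $p$ and $s\in\mathbb R$, define

$$T_sp=\sum_{j\ge0}\frac{(s/2)^j}{j!}\,p^{(2j)}.$$

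Then $T_sT_u=T_{s+u}$. For $s\ge0$ we have $T_sp(x)=Ep(x+\sqrt sZ)$, so $T_s$ preserves pointwise inequalities on $\mathbb R$. The Hermite polynomials are $He_j=T_{-1}x^j$, and $T_{-s}x^j=s^{j/2}He_j(x/\sqrt s)$ for $s>0$.

The following facts are classical [13, Chapter 18; 15]. The polynomials $He_j/\sqrt{j!}$ form an orthonormal basis of $L^2(N(0,1))$, and

$$xHe_j=He_{j+1}+jHe_{j-1},\qquad He_iHe_j=\sum_{u\ge0}\binom iu\binom ju u!\,He_{i+j-2u}. \tag{5}$$

If $He_{k+1}(y)=0$, the Christoffel–Darboux formula reads

$$\frac{He_{k+1}(x)}{x-y}=\frac{k!}{He_k(y)}\sum_{i=0}^k\frac{He_i(y)}{i!}He_i(x). \tag{6}$$

The zeros of $He_{k+1}$ are real, simple and symmetric, and they strictly interlace those of $He_k$. They support a symmetric probability distribution, the *$(k+1)$-point Gaussian quadrature*, whose moments through order $2k+1$ equal those of $Z$.

These zeros are also the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. Therefore

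$$k\le\zeta_k\le4k. \tag{7}$$

The largest zero of $x\mapsto He_m(\sqrt2x)$ equals $(2m+1)^{1/2}-2^{-1/3}a(2m+1)^{-1/6}+O(m^{-5/6})$; see [13, §18.16(v)]. Squaring gives

$$\zeta_k=4k-4ak^{1/3}+O(1). \tag{8}$$

### 2.2 Identifying the noise variance from finitely many moments

Fix an integer $k\ge1$ and set

$$t=t_k=\frac{M^2}{\zeta_k},\qquad B=k!\,t^k,\qquad \Phi_k(y)=\sum_{j=0}^k\binom kj\frac{y^j}{j!},\qquad \Psi(x)=\Phi_k(x^2/t).$$

The central object is

$$Q(x)=\frac{t^{k+1}He_{k+1}(x/\sqrt t)^2}{x^2-M^2}.$$

If $z_1,\dots,z_{k+1}$ are the zeros of $He_{k+1}$, symmetry gives $He_{k+1}(x)^2=\prod_i(x^2-z_i^2)$. Hence $Q$ is a polynomial, and

$$Q(x)=\prod_{i=1}^k(x^2-y_i)\ \text{ with }y_i\in[0,M^2],\qquad Q\le0\ \text{ on }[-M,M]. \tag{9}$$

Although $Q$ is nonpositive on $[-M,M]$, Gaussian smoothing with variance $t$ makes it nonnegative on the whole line. The proof combines (6) with the positivity of the coefficients in (5). This device is familiar from linear programming bounds for codes [9].

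**Proposition 1.** *For all $x\in\mathbb R$ and $\delta\ge0$,*

$$T_{t+\delta}Q(x)\ge\frac B2\big(T_\delta\Psi(x)-1\big),\qquad T_\delta\Psi(x)\ge\Psi(x)\vee(1+\delta/t)^k. \tag{10}$$

*In particular, $T_{t+\delta}Q\ge k!\,\delta^k/2$ on $\mathbb R$.*

*Proof.* Let $h=\sqrt{\zeta_k}$ and $g(x)=He_{k+1}(x)/(x^2-h^2)$. Subtracting (6) at $y=-h$ from (6) at $y=h$ and dividing by $2h$ gives

$$g=\frac{k!}{h\,He_k(h)}\sum_{\substack{0\le i<k\\ k-i\text{ odd}}}\frac{He_i(h)}{i!}He_i .$$

By interlacing, $He_i(h)>0$ for $i\le k$, so these coefficients are positive. The coefficient of $He_{k-1}$ is $1$ because $g$ is monic.

By (5), $He_{k+1}g=\sum_{j=1}^kc_jHe_{2j}$. There is no term $j=0$, since $He_{k+1}$ is orthogonal to $g$. Keeping only the contribution of $He_{k+1}He_{k-1}$ yields, for $1\le j\le k$,

$$c_j\ge\binom{k+1}{k-j}\binom{k-1}{k-j}(k-j)!=\frac{k!}{j!}\binom kj\frac{(k+1)j}{k(j+1)}\ge\frac{k!}{2\,j!}\binom kj .$$

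Since $Q(x)=t^k(He_{k+1}g)(x/\sqrt t)$,

$$T_tQ(x)=t^k\sum_{j=1}^kc_j(x^2/t)^j\ge\frac B2(\Psi(x)-1).$$

Applying $T_\delta$ proves the first inequality in (10).

All even-order derivatives of $\Psi$ are even polynomials with nonnegative coefficients. Thus $T_\delta\Psi\ge\Psi$, and

$$T_\delta\Psi(x)\ge T_\delta\Psi(0)=\sum_{j=0}^k\binom kj\frac{(2j-1)!!}{j!}(\delta/t)^j\ge(1+\delta/t)^k.$$

The final assertion follows from $(t+\delta)^k-t^k\ge\delta^k$. □

This solves the identification problem exactly, for every $k$.

**Proposition 2.** *Let $G_0,G_1$ be distributions on $[-M,M]$. If $G_0*N(0,v_0)$ and $G_1*N(0,v_1)$ have the same first $2k$ moments, then $|v_0-v_1|\le t_k$. Equality is attained.*

*Proof.* Suppose $v_0-v_1=t+\delta$ with $\delta>0$. Integrating $T_{-v_1}Q$ against both mixtures gives $\int T_{t+\delta}Q\,dG_0=\int Q\,dG_1$. The left side is positive by Proposition 1 and the right side is nonpositive by (9), a contradiction. The case $v_1>v_0$ is symmetric.

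For equality, take $G_0$ to be the point mass at zero, $v_0=v_1+t$, and $G_1$ the $(k+1)$-point Gaussian quadrature scaled by $\sqrt t$. □

For comparison, the moment constraint of [6] amounts to using $x^{2k}-M^{2k}$ in place of $Q$. That leaves an ambiguity of $M^2((2k-1)!!)^{-1/k}$, which is asymptotically $2e$ times larger than $t_k$.

### 2.3 Methodology

For a candidate variance $s$ and a polynomial $p$, let

$$\Lambda_s(p)=\frac1n\sum_{i=1}^n(T_{-s}p)(X_i).$$

At $s=\sigma^2$, this is the usual unbiased Hermite estimator of $\frac1n\sum_ip(\mu_i)$ [3, 7, 16]. Lindsay's estimator is

$$\hat v_k=\max\{s\ge0:\ \Lambda_s(p^2)\ge0\text{ for every real polynomial }p\text{ of degree at most }k\}. \tag{11}$$

The set in (11) is closed, contains $0$, and is bounded (take $p=x$). A nonnegative univariate polynomial is a sum of squares, so

$$\Lambda_{\hat v_k}(f)\ge\inf_{x\in\mathbb R}f(x)\qquad\text{whenever }\deg f\le2k. \tag{12}$$

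For $s<\hat v_k$ and $p\ne0$ of degree at most $k$, it follows that $\Lambda_s(p^2)=\Lambda_{\hat v_k}(T_{\hat v_k-s}p^2)>0$. Hence $\hat v_k$ is the first nonnegative root of $s\mapsto\det(\Lambda_s(x^{i+j}))_{0\le i,j\le k}$, in agreement with [7, 16].

The next theorem shows that the error of $\hat v_k$ essentially lies in $[0,t_k]$, whatever the number of distinct means.

**Theorem 2.** *Let $n,k\ge1$ and $\sigma>0$, and suppose the means lie in an interval of length $2M$. Then*

$$\Big(E_{\mu,\sigma}\operatorname{dist}\big(\hat v_k-\sigma^2,[0,t_k]\big)^2\Big)^{1/2}\le144\Big(\sigma^2\vee\frac{M^2}k\Big)n^{-1/(2k)}.$$

*Consequently, for every $c\ge0$,*

$$\mathcal R(\hat v_k-c;M,L)\le\max(c,\ t_k-c)+144\Big(L^2\vee\frac{M^2}k\Big)n^{-1/(2k)}. \tag{13}$$

For $n\ge3$, take

$$k_n=\left\lfloor\frac{\log n}{2\log\log n}\right\rfloor,\qquad u_n=\frac{\log\log n}{4\log n}.$$

Then $n^{-1/(2k_n)}\le1/\log n=o(u_n)$, and $t_{k_n}\sim2M^2u_n$ by (8). For fixed $M,L>0$ and $c\ge0$, (13) gives

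$$\mathcal R(\hat v_{k_n}-cu_n;M,L)\le\big(\max(c,\ 2M^2-c)+o(1)\big)u_n. \tag{14}$$

In particular, $\hat v_{k_n}-M^2u_n$ attains (4).

The expansion (3) requires $k$ to lie within a bounded distance of its critical value, where the stochastic term in (13) is too large. A second estimator handles this. By scaling, assume $L=1$, so that $\rho=M^2$. Define

$$I_k=n(t_k/2)^{2k},\qquad \varepsilon=I_k^{-1/4},\qquad \eta=\frac{\varepsilon e^{-8\rho}}8,\qquad w(x)=\Phi_k(4x^2),\qquad \tilde Q=Q-\eta Bw .$$

The term $\eta Bw$ is a margin against sampling error. It increases with $|x|$ because means far from zero make the moment estimates noisier. Let

$$\hat s=\min\{s\in[0,1]:\Lambda_s(\tilde Q)\le0\},$$

with $\hat s=1$ if the set is empty. With $\hat m_2=\frac1n\sum_iX_i^2$, let $\tilde\sigma_k^2$ be the point of $[\hat m_2-\rho,\hat m_2]$ nearest to $\hat s+(1+\varepsilon)t_k/2$.

**Theorem 3.** *Let $L=1$. If $t_k\le1/16$ and $I_k\ge1$, then*

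$$\mathcal R(\tilde\sigma_k^2;M,1)\le\frac{t_k}2\Big(1+260\,k^{3/2}e^{9\rho}I_k^{-1/4}\Big).$$

Theorems 2 and 3 are proved in Appendix A.

## 3 Lower bound

The same quantity $I_k$ controls the lower bound.

**Theorem 4.** *Let $L=1$ and $t_k\le1/16$. Every estimator satisfies*

$$\big(E_{0,1}|\hat\sigma^2-1|^2\big)^{1/2}+\mathcal R(\hat\sigma^2;M,1)\ge t_k\Big(1-5k^{1/4}e^{20\rho}\,t_k\sqrt{I_k}\Big). \tag{15}$$

*In particular, $\sqrt{R_n(M,1)}$ is at least half the right side.*

The two hypotheses are the extremal pair of Proposition 2:

$$H_0:\ \mu=0,\ \sigma^2=1,\qquad\qquad H_1:\ \mu_i=\sqrt{t_k}\,Y_i,\ \sigma^2=1-t_k,$$

where the $Y_i$ are independent draws from the $(k+1)$-point Gaussian quadrature. This construction is taken from [6, 16]. Here it is scaled so that the outermost atoms are exactly $\pm M$.

The divergence must be bounded more precisely than in [6]. The general subgaussian moment-matching bound used there has exponential order $t_k^{2k+2}$. Appendix B uses the exact quadrature error to obtain $(t_k/2)^{2k+2}$. The extra factor $4^{-k}$ matches Theorem 3, and for fixed $M$ the two theorems then locate the critical $k$ to within an additive constant.

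## 4 Radius agnosticism

The estimator attaining (4) uses $M$ through its shift. The optimal rate can be reached without knowing $M$, by [5] or by (14), but the optimal constant cannot. Fix $L$, and for a sequence of estimators define the risk ratio

$$A_n(M)=\frac{\mathcal R(\hat\sigma_n^2;M,L)^2}{R_n(M,L)}.$$

**Theorem 5.**

*(i) If $\sup_{M>0}\limsup_nA_n(M)<\infty$, then $\liminf_nA_n(M)\ge4$ for every $M>0$. Lindsay's estimator $\hat v_{k_n}$, which uses neither $M$ nor $L$, satisfies $A_n(M)\to4$ for every $M>0$.*

*(ii) Let $0<M_0\le M_1$ and $\lambda=2M_1^2/(M_0^2+M_1^2)$. Every sequence of estimators satisfies*

$$\liminf_n\big(A_n(M_0)\vee A_n(M_1)\big)\ge\lambda^2.$$

*The estimator $\hat v_{k_n}-\lambda M_0^2u_n$ satisfies $\limsup_nA_n(M)\le\lambda^2$ for every $M\in[M_0,M_1]$.*

Part (i) settles the question of [6, Appendix A] for the variance. Lindsay's estimator is rate-optimal, and at every $M$ its constant is the best possible among adaptive estimators. The proof uses (15) as a constrained risk inequality, in the spirit of Brown and Low [1].

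*Proof.* Scale to $L=1$. By (4), $\sqrt{R_n(M,1)}\sim M^2u_n$. Apply (15) with $M=M_1$ and the value of $k$ used for the lower bound in Appendix C.1. Its right side is $(2+o(1))M_1^2u_n$. Since $(0,1)\in\Theta(M_0,1)$,

$$M_0^2\sqrt{A_n(M_0)}+M_1^2\sqrt{A_n(M_1)}\ge(2-o(1))M_1^2 .$$

This gives the lower bound in (ii). Letting $n\to\infty$ and then $M_0\to0$ gives the lower bound in (i).

By (14) with $c=0$, Lindsay's estimator has $\limsup_nA_n(M)\le4$ for all $M$. The lower bound just proved then shows that the limit is $4$. For (ii), use (14) with $c=\lambda M_0^2$. For $M\in[M_0,M_1]$ we have $c\le\lambda M^2$ and $(2-\lambda)M^2\le(2-\lambda)M_1^2=c$. Hence $\max(c,2M^2-c)\le\lambda M^2$. □

# Appendices

Appendix A proves Theorems 2 and 3, Appendix B proves Theorem 4, and Appendix C deduces Theorem 1.

## A Upper bound

### A.1 Concentration of $\Lambda_s$

Suppose $\|\mu\|_\infty\le M$ and $v:=\sigma^2\le1$. Write $\rho=M^2$, and let $G$ be the empirical distribution of the means. For $p=\sum_jp_jx^j$, define

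$$\|p\|=\sum_j|p_j|\sqrt{j!},\qquad \Xi=\max_{1\le j\le2k}\frac{\big|\Lambda_v(x^j)-\int x^j\,dG\big|}{\sqrt{j!}}.$$

For every $p$ of degree at most $2k$ and every $s$,

$$\Lambda_s(p)=\Lambda_v(T_{v-s}p),\qquad \Big|\Lambda_v(p)-\int p\,dG\Big|\le\Xi\,\|p\|. \tag{16}$$

**Lemma 1.** *If $\deg p\le2k$ and $s,b\in\mathbb R$, then $\|T_sp\|\le e^{k|s|}\|p\|$ and $\|p(\cdot+b)\|\le e^{\sqrt{2k}\,|b|}\|p\|$. Moreover, $\|Q\|\le2^kk!\,e^\rho$.*

*Proof.* Since $j\sqrt{(j-1)!}=\sqrt j\sqrt{j!}$, we have $\|p'\|\le\sqrt{2k}\|p\|$. The first two claims follow from the series for $T_s$ and Taylor's formula. By (9) and $\sqrt{(2j)!}\le2^jj!$,

$$\|Q\|\le\sum_{i=0}^k\binom ki\rho^i\,2^{k-i}(k-i)!\le2^kk!\,e^\rho.\qquad\square$$

**Lemma 2.** *We have*

$$E\,\Xi^2\le\frac{2k}n\int\Phi_{2k}(x^2)\,dG(x)\le\frac{2k}n\,e^{2\sqrt{2k\rho}}.$$

*Proof.* The operator $T_{-v}$ commutes with translations, so

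$$(T_{-v}x^j)(b+\sigma Z)=\sum_{i=0}^j\binom jib^i\sigma^{j-i}He_{j-i}(Z).$$

By orthogonality and $v\le1$, for $j\le2k$ its second moment is

$$\sum_{i=0}^j\binom ji^2(j-i)!\,b^{2i}v^{j-i}\le j!\,\Phi_j(b^2)\le j!\,\Phi_{2k}(b^2).$$

The statistic $\Lambda_v(x^j)$ is an average of independent variables and has mean $\int x^jdG$. Bounding the maximum of squares by their sum gives the first inequality. The second follows from $\Phi_{2k}(y)\le\sum_i(2ky)^i/(i!)^2\le e^{2\sqrt{2ky}}$ for $y\ge0$. □

### A.2 Proof of Theorem 2

The estimator (11) is invariant under translation of the data, and it is multiplied by $c^2$ when the data are multiplied by $c$. We may therefore assume $\|\mu\|_\infty\le M$ and $\sigma^2\vee(M^2/k)=1$. Then Appendix A.1 applies, with $\rho\le k$.

*Overestimation.* Suppose $\hat v_k=v+t+\delta$ with $\delta>0$. Proposition 1 and (12), followed by (16), (9) and Lemma 1, give

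$$\frac{k!\,\delta^k}2\le\Lambda_{\hat v_k}(T_{t+\delta}Q)=\Lambda_v(Q)\le\Xi\|Q\|\le\Xi\,(2e)^kk!.$$

Hence, in all cases, $\hat v_k\le v+t+4e\,\Xi^{1/k}$.

*Underestimation.* Now put $\delta=6e^{\sqrt2}\,\Xi^{1/k}$. We claim that $\hat v_k\ge v-\delta$. This is clear if $\delta\ge v$, and it follows from (16) if $\delta=0$. Assume $0<\delta<v\le1$.

Let $\deg p\le k$, $f=T_\delta(p^2)$ and $|b|\le M$. Gaussian integration by parts gives

$$f^{(j)}(b)=\delta^{-j/2}E\big[p(b+\sqrt\delta Z)^2He_j(Z)\big].$$

Gaussian hypercontractivity [10] states that $(Eq(Z)^4)^{1/2}\le3^kEq(Z)^2$ for every polynomial $q$ of degree at most $k$. Together with the Cauchy–Schwarz and Bessel inequalities and $\sqrt{2k+1}\le2^k$, this yields

$$\|f(\cdot+b)\|=\sum_{j=0}^{2k}\frac{|f^{(j)}(b)|}{\sqrt{j!}}\le\delta^{-k}\sqrt{2k+1}\,\big(Ep(b+\sqrt\delta Z)^4\big)^{1/2}\le(6/\delta)^kf(b).$$

By Lemma 1 and $|b|\le\sqrt k$, we obtain $\|f\|\le(6e^{\sqrt2}/\delta)^kf(b)=f(b)/\Xi$. Averaging over $b\sim G$ and using (16),

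$$\Lambda_{v-\delta}(p^2)=\Lambda_v(f)\ge\int f\,dG-\Xi\|f\|\ge0 .$$

Thus $v-\delta$ belongs to the set in (11), which proves the claim.

*Conclusion.* Since $4e\le6e^{\sqrt2}$, we have $\operatorname{dist}(\hat v_k-v,[0,t])\le6e^{\sqrt2}\,\Xi^{1/k}$. Jensen's inequality, Lemma 2 and $2k\le2^k$ give

$$(E\,\Xi^{2/k})^{1/2}\le(E\,\Xi^2)^{1/(2k)}\le\sqrt2\,e^{\sqrt2}\,n^{-1/(2k)}.$$

As $6\sqrt2e^{2\sqrt2}<144$, the first assertion follows. Minkowski's inequality gives (13). □

### A.3 Proof of Theorem 3

By (7) and $t\le1/16$, we have $kt\le\rho\le4kt\le k/4$. Also $1\le w\le\Psi$. Put $V=\int w\,dG\ge1$.

**Lemma 3.** *Under the assumptions of Theorem 3,*

$$E\,\Xi^2\le\frac{4kV}n,\qquad T_tw\le e^{8\rho}\Psi\ \text{ on }\mathbb R,\qquad \|\tilde Q\|\le2^{k+1}k!\,e^\rho .$$

*Proof.* Let $0\le y\le\rho$. For $j\ge k$, the ratio of term $j+1$ to term $j$ of $\Phi_{2k}(y)$ is $(2k-j)y/(j+1)^2\le1/4$. So the terms with $j>k$ sum to at most term $k$. For $1\le j\le k$,

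$$\binom{2k}j\Big/\binom kj=\prod_{i=0}^{j-1}\frac{2k-i}{k-i}\le\binom{2k}k^{j/k}\le4^j,$$

because the factors increase with $i$. Hence $\Phi_{2k}(y)\le2\Phi_k(4y)$, and Lemma 2 gives the first claim.

The coefficient $w_j=\binom kj4^j/j!$ of $x^{2j}$ in $w$ satisfies $(2j+2)(2j+1)w_{j+1}\le16kw_j$. Thus $w^{(2i)}\le(16k)^iw$ coefficientwise. It follows that $T_tw\le e^{8kt}w\le e^{8\rho}\Psi$.

Finally, $\|w\|\le\sum_j\binom kj8^j=9^k$, so $\|\eta Bw\|\le k!(9t)^k\le k!$. Lemma 1 gives the last claim. □

*Proof of Theorem 3.* Let $\mathcal E=\{\Xi\|\tilde Q\|\le\eta B\sqrt V\}$. By Markov's inequality and Lemma 3,

$$P(\mathcal E^c)\le\frac{4k\|\tilde Q\|^2}{n\eta^2B^2}\le\frac{16ke^{2\rho}}{\eta^2I_k}=1024\,k\,e^{18\rho}\varepsilon^2. \tag{17}$$

We first show that on $\mathcal E$,

$$v-(1+\varepsilon)t\le\hat s\le v. \tag{18}$$

By (9) and (16), $\Lambda_v(\tilde Q)\le-\eta BV+\eta B\sqrt V\le0$. This gives $\hat s\le v$.

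Next let $s=v-t-\delta\ge0$ with $\delta>\varepsilon t$, and put $S=\int T_\delta\Psi\,dG$. By (10), $S\ge V$ and $S\ge(1+\delta/t)^k>1+\varepsilon$. Since $\delta\le1$, we also have $(1+\delta/t)^k\ge(1+16\delta)^k\ge e^{2k\delta}$. Hence $S\ge e^{k\delta}\sqrt V$. Using (16), (10), and Lemmas 1 and 3,

$$\begin{aligned}
\Lambda_s(\tilde Q)&\ge\int T_{t+\delta}Q\,dG-\eta B\int T_{t+\delta}w\,dG-e^{k(t+\delta)}\,\Xi\|\tilde Q\|\\
&\ge\frac B2(S-1)-\eta Be^{8\rho}S-\eta Be^{\rho}S\\
&\ge\frac{BS}2\Big(1-\frac1S-\frac\varepsilon2\Big).
\end{aligned}$$

The last expression is positive, because $1-1/S>\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. This proves (18).

Let $\Pi$ be the projection onto $[\hat m_2-\rho,\hat m_2]$, and let $\xi=\hat m_2-E\hat m_2$. The interval contains $v+\xi=\hat m_2-\int x^2dG$, so $|\Pi v-v|\le|\xi|$. The map $\Pi$ is $1$-Lipschitz and its range has length $\rho$. Hence (18) gives

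$$|\tilde\sigma_k^2-v|\le\frac{(1+\varepsilon)t}2+\rho\,\mathbb 1_{\mathcal E^c}+|\xi|.$$

By (17) and $\rho\le4kt$, the middle term has $L^2$ norm at most $\frac t2\cdot256k^{3/2}e^{9\rho}\varepsilon$. Also $E\xi^2\le(2+4\rho)/n$ and $n^{-1/2}=(t/2)^k\varepsilon^2\le t\varepsilon/2$. So the last term has $L^2$ norm at most $\frac t2\sqrt2e^\rho\varepsilon$. Minkowski's inequality completes the proof. □

## B Lower bound

The first lemma is a standard form of the two-point method.

**Lemma 4.** *For probability measures $P_0,P_1$, real numbers $v_0,v_1$ and any statistic $\hat v$,*

$$\|\hat v-v_0\|_{L^2(P_0)}+\|\hat v-v_1\|_{L^2(P_1)}\ge|v_0-v_1|\Big(1-\sqrt{\mathrm{KL}(P_1\|P_0)/2}\Big).$$

*Proof.* The measure $P_0\wedge P_1$ has mass $1-\mathrm{d_{TV}}(P_0,P_1)$. By the triangle inequality in $L^2(P_0\wedge P_1)$, the left side is at least $|v_0-v_1|\sqrt{1-\mathrm{d_{TV}}}\ge|v_0-v_1|(1-\mathrm{d_{TV}})$. Now apply Pinsker's inequality. □

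**Lemma 5.** *Let $Y$ follow the $m$-point Gaussian quadrature, $m\ge2$, and let $\Delta_j=EZ^{2j}-EY^{2j}$. Then $\Delta_j=0$ for $j<m$. For $j=m+d$ with $d\ge0$,*

$$0\le\Delta_j\le j!\,\frac{(4j)^d}{d!}.$$

*Proof.* The first claim is the exactness of the quadrature. For the second, let $z_1,\dots,z_m$ be the nodes, and divide $x^{2j}$ by $He_m(x)^2=\prod_i(x^2-z_i^2)$. The quotient is $\sum_{u=0}^dh_ux^{2(d-u)}$, where $h_u$ is the sum of all monomials of degree $u$ in $z_1^2,\dots,z_m^2$. The remainder has degree less than $2m$, and $He_m(Y)=0$. Therefore

$$\Delta_j=\sum_{u=0}^dh_u\,E\big[Z^{2(d-u)}He_m(Z)^2\big].$$

By (7), $0\le h_u\le\binom{m+u-1}u(4j)^u$. By the recurrence in (5), multiplication by $x$ increases the $L^2(N(0,1))$ norm of a polynomial of degree less than $j$ by a factor of at most $2\sqrt j$. The expectation above is thus at most $m!\,(4j)^{d-u}$. The identity $\sum_{u=0}^d\binom{m+u-1}u=\binom{m+d}d$ finishes the proof. □

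*Proof of Theorem 4.* Put $m=k+1$, $v=1-t$ and $\theta=t/v\le1/15$. Let $\varphi_v$ be the $N(0,v)$ density. Let $f_0=\varphi_1$ and $f_1$ be the densities of one observation under $H_0$ and $H_1$. They are the convolutions of $\varphi_v$ with the laws of $\sqrt tZ$ and $\sqrt tY$, respectively.

We expand in Hermite polynomials, as in [3, 16]. Since $v>1/2$ and $Y$ is bounded, both $f_0/\varphi_v$ and $f_1/\varphi_v$ belong to $L^2(\varphi_v)$. Moreover,

$$\int He_i(x/\sqrt v)\,\varphi_v(x-b)\,dx=(b/\sqrt v)^i,$$

and the odd moments of $Y$ and $Z$ vanish. Parseval's identity gives

$$D^2:=\int\frac{(f_1-f_0)^2}{\varphi_v}=\sum_{j\ge m}\frac{\theta^{2j}\Delta_j^2}{(2j)!}.$$

For $j=m+d$, we have $j!/\sqrt{(2j)!}\le\binom{2m}m^{-1/2}$ and $(4\theta j)^d/d!\le2^{-d}e^{8\theta j}$. Bounding the $\ell^2$ norm by the $\ell^1$ norm and using Lemma 5,

$$D\le\binom{2m}m^{-1/2}\theta^me^{8\theta m}\sum_{d\ge0}\Big(\frac{e^{8/15}}2\Big)^d\le7\binom{2m}m^{-1/2}\theta^me^{8\theta m}.$$

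Now $f_0\ge\sqrt v\,\varphi_v$, $\binom{2m}m\ge4^m/(2\sqrt m)$, and $\theta=t(1+\theta)\le te^\theta$. Also $m\le2k$, so $\theta m\le\frac{32}{15}kt\le\frac{32}{15}\rho$. Consequently,

$$\chi^2(f_1\|f_0)\le\frac{D^2}{\sqrt v}\le98\sqrt{\frac mv}\,\Big(\frac t2\Big)^{2m}e^{18\theta m}\le144\sqrt k\,e^{40\rho}\Big(\frac t2\Big)^{2k+2}.$$

The joint laws $P_0,P_1$ of the data satisfy $\mathrm{KL}(P_1\|P_0)\le n\chi^2(f_1\|f_0)$. Hence

$$\sqrt{\mathrm{KL}(P_1\|P_0)/2}\le5k^{1/4}e^{20\rho}\,t\sqrt{I_k}.$$

Under $H_1$ we have $|\mu_i|\le\sqrt{t\zeta_k}=M$, so $\|\hat\sigma^2-v\|_{L^2(P_1)}\le\mathcal R(\hat\sigma^2;M,1)$. Lemma 4 gives (15). The final assertion holds because $(0,1)\in\Theta(M,1)$. □

## C Proof of Theorem 1

Since $R_n(M,L)=L^4R_n(M/L,1)$, assume $L=1$ and write $R_n=R_n(M,1)$. By (2),

$$\rho=8\kappa e^{-\ell},\qquad n=e^{2\kappa\ell},\qquad r_n=e^{-\ell}=\frac\rho{8\kappa}. \tag{19}$$

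### C.1 Proof of (i)

Here $\rho$ is fixed, so $\kappa\to\infty$ and $\ell=\log(8\kappa/\rho)\sim\log\log n$. Consider integers of the form

$$k=\kappa+\frac{a\kappa^{1/3}}{1+\ell}+b,\qquad |b|\le6.$$

By (8), uniformly in $b$,

$$\zeta_k=4\kappa-\frac{4a\ell}{1+\ell}\kappa^{1/3}+O(1),\qquad\text{so}\qquad \frac{t_k}2=r_n\Big(1+\frac{a\ell}{1+\ell}\kappa^{-2/3}+O(\kappa^{-1})\Big). \tag{20}$$

Let $F(x)=2x\log(8x/\rho)$. Then $F(\kappa)=\log n$, $F'(\kappa)=2(1+\ell)$ and $F''(x)=2/x$. By (8) and Taylor's formula,

$$\log\frac n{I_k}=2k\log\frac{2\zeta_k}\rho=F(k)-2a\kappa^{1/3}+O(1)=\log n+2b(1+\ell)+O(1).$$

Since $\ell=\log\kappa+O(1)$, this says that $I_k\asymp\kappa^{-2b}$.

Choose $k$ with $b\in[-6,-5]$. Theorem 3 applies for large $n$, and $k^{3/2}I_k^{-1/4}=O(\kappa^{-1})$. Hence $\sqrt{R_n}\le\frac{t_k}2(1+O(\kappa^{-1}))$.

Next choose $k$ with $b\in[1,2]$. Then $k^{1/4}t_k\sqrt{I_k}=O(\kappa^{-7/4})$, so the right side of (15) is $t_k(1-O(\kappa^{-1}))$. Hence $\sqrt{R_n}\ge\frac{t_k}2(1-O(\kappa^{-1}))$.

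Both choices of $k$ satisfy (20). Squaring proves (3), and (4) follows. □

### C.2 Proof of (ii)

For the upper bound, take $k=1\vee\lfloor\kappa\rfloor\ge\kappa/2$. By (7) and (19),

$$t_k\le\rho/k\le16e^{-\ell}\le16,\qquad n^{-1/(2k)}\le e^{-\ell}\vee n^{-1/2}.$$

Then (13) gives $\sqrt{R_n}\lesssim e^{-\ell}+n^{-1/2}$.

For the lower bound, first compare $\sigma^2=1$ with $\sigma^2=1-u$, where $u=1/(2\sqrt n)$, taking $\mu=0$ in both cases. The Kullback–Leibler divergence is $\frac n2(-u-\log(1-u))\le nu^2/2=1/8$. Lemma 4 gives $\sqrt{R_n}\gtrsim n^{-1/2}$. It remains to show that $\sqrt{R_n}\gtrsim e^{-\ell}$.

Suppose $\ell\ge7$. If $\kappa\le1$, then $e^{-\ell}\le n^{-1/2}$ and the claim is already proved. If $\kappa>1$, take $k=\lceil8\kappa\rceil\le9\kappa$. By (7) and (19),

$$\tfrac29e^{-\ell}\le t_k\le e^{-\ell}<\tfrac1{16},\qquad 20\rho\le\kappa,\qquad \sqrt{I_k}\le e^{\kappa\ell-k\ell}\le e^{-49\kappa}.$$

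The term subtracted from $1$ in (15) is at most $5(9\kappa)^{1/4}e^{-48\kappa}\le1/2$. Thus $\sqrt{R_n}\ge e^{-\ell}/18$.

If $\ell<7$, decrease $M$ until $\ell=7$. This cannot increase the minimax risk, so the original risk satisfies $\sqrt{R_n}\gtrsim e^{-7}\gtrsim e^{-\ell}$. □

### C.3 Proof of (iii)

Suppose $\rho\ge n^{-o(1)}$ and $\rho=o(\log n)$. By (2), $\ell\to\infty$ and $\ell=o(\log n)$. Hence $\kappa\to\infty$, and $\rho=o(\kappa)$ by (19). Fix $\beta>0$ and let $k=\lfloor\beta\kappa\rfloor$. By (8), $t_k\sim2e^{-\ell}/\beta\to0$.

If $\beta<1$, then $n^{-1/(2k)}\le e^{-\ell/\beta}=o(e^{-\ell})$. Taking $c=t_k/2$ in (13) gives $\limsup\sqrt{R_n}/r_n\le1/\beta$.

If $\beta>1$, then $\log I_k=-(2(\beta-1)+o(1))\kappa\ell$, whereas $\log(k^{1/4}e^{20\rho})=o(\kappa)$. Theorem 4 gives $\liminf\sqrt{R_n}/r_n\ge1/\beta$. Letting $\beta\to1$ from each side proves $R_n\sim r_n^2$.

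Finally, suppose $n^{-1/(2k)}\ll\rho\ll n^{-1/(2k+2)}$ with $k$ fixed. Then $t_k\to0$, $n^{-1/(2k)}=o(t_k)$, and $t_k\sqrt{I_k}\asymp\sqrt n\,\rho^{k+1}\to0$. By (13) with $c=t_k/2$ and Theorem 4, $\sqrt{R_n}\sim t_k/2=M^2/(2\zeta_k)$. □

## D Notation

We write $x\vee y$ and $x\wedge y$ for the maximum and minimum, and $*$ for convolution. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$ hold. Implied constants are universal, except that they may depend on quantities declared to be fixed. For positive sequences, $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\ll y_n$ means $x_n/y_n\to0$. Total variation distance, Kullback–Leibler divergence and chi-squared divergence are denoted by $\mathrm{d_{TV}}$, $\mathrm{KL}$ and $\chi^2$.
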